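# Minimax Optimal Diffusion Sampling at Every Smoothness from Any Accurate Score

Claude

*Autonomous unpublished manuscript*

## Abstract

When the target density may vanish, the known minimax guarantees for diffusion models in total variation stop at smoothness $\beta=2$. We show that this limit can be removed at sampling time, with the trained score treated as a black box. Our *re-denoising* sampler runs the probability flow ODE, or DDPM, down to a positive noise level and then repeats short stretches of the same dynamics a random number of times. This replaces the early stopping bias by a modulus of smoothness of arbitrarily high order, while the dependence on the score error stays linear. As a result, existing kernel and neural score estimators that make no use of smoothness attain the rate $n^{-\beta/(2\beta+d)}$ for every $\beta>0$, and the rate $n^{-1/2}$ for Gaussian mixtures. These rates hold up to logarithmic factors, adaptively, and without a density lower bound. We also prove that conventional samplers admit no such guarantee. Given scores that are accurate at the minimax level, early stopping can be polynomially suboptimal when $\beta>2$, and so can every bounded explicit final step when $\beta>3$.

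## 1 Introduction

A diffusion model learns the scores of Gaussian smoothings of a data distribution and uses them to turn noise into new samples (Sohl-Dickstein et al., 2015). Sampling follows either a stochastic recursion such as DDPM (Ho et al., 2020) or the probability flow ODE (Song et al., 2021), which adds no noise after initialization.

**Existing theory and its limits.** Convergence theorems bound the sampling error by a discretization error, an early stopping bias, and the error of the learned score. For DDPM the last term is an $L^2$ error (Benton et al., 2024). For the ODE it also involves the Jacobian (Li et al., 2024). These theorems apply to any trained model because they use nothing about it except its accuracy. The statistical question is whether accuracy alone also yields the best possible sampling error.

### 1.1 End-to-end sampling guarantees

For $\beta$-Hölder densities on $\mathbb R^d$, the minimax rate in total variation (TV) is $n^{-\beta/(2\beta+d)}$ (Yang and Barron, 1999). Diffusion models reach it for all $\beta$ when the density is bounded below on a cube (Oko et al., 2023; Dou et al., 2024). That assumption excludes tails and well-separated modes.

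Without it, the rate has been obtained up to logarithms for a kernel score with a stochastic sampler (Zhang et al., 2024), for a kernel score with the ODE (Cai and Li, 2025), and for ReLU networks (Fu and Lee, 2025; Gao and Jiao, 2026). All four results require $\beta\le2$. Cai and Li trace the restriction to the Gaussian kernel in their estimator and suggest replacing it. Two obstacles, however, affect every argument based on score accuracy, whatever the estimator.

- *Stopping early creates bias.* Stopping at noise variance $h^2$ costs order $h^2$ in TV, even for a Gaussian target.
- *Stopping later creates score error.* We show that the integrated squared score error above variance $h^2$ is at least of order $1/(nh^d)$ in the worst case, all the way down to $h=n^{-1/(\beta+d)}$. Smoothness does not help in this range, because the score loss is sensitive to regions of very low density.

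This leads to the following question.

> *Can an accurate score, however it was trained, be turned into a minimax optimal sampler at every smoothness?*

### 1.2 This paper

We show that it can. The simplest case of the sampler is as follows. Let $p_t$ be the target convolved with $\mathcal N(0,tI_d)$, and run the ODE down to variance $\tau$, reaching a point $x$. With probability
$$\min\{1,\;p_{4\tau}(x)/(4p_\tau(x))\},$$
treat $x$ as if its noise variance were $4\tau$, run the ODE from $4\tau$ to $\tau$ again, and repeat the test. Otherwise output $x$. The density ratio can be computed from the score.

With exact scores, the output density is at most the positive part of $(4p_\tau-p_{4\tau})/3$, and the test is made at most $4/3$ times on average. Thus repeating a denoising step has the effect of subtracting a density. We extend this construction to every order and show that it is stable under score and discretization errors. The main results are these.

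- A convergence theorem for any density with finite second moment, in which the early stopping bias is replaced by a modulus of smoothness of any order (Theorem 3).
- Adaptive near-minimax rates for all $\beta>0$ from score estimators that are already available (Theorem 1 and Corollary 1).
- Lower bounds showing that neither better worst-case score estimation nor a conventional final step gives such a guarantee (Theorem 2).

### 1.3 Other related work

**Final denoising steps.** Beyler and Bach (2025), Lyu et al. (2025) and Zhang (2026) analyze deterministic last steps of diffusion samplers. These are relatives of data sharpening (Choi and Hall, 1999). Theorem 2 shows that zeros of the density limit what such steps can achieve in TV.

**Signed mixtures.** Cancelling bias across bandwidths is classical (Schucany and Sommers, 1977), and our binomial weights come from the Jackson–Stechkin construction (DeVore and Lorentz, 1993). Bignami and de Matteis (1971) sample from signed mixtures of known densities by rejection. Our loop instead keeps a single trajectory and needs only approximate densities. Its analysis is in the spirit of the filling scheme (Rost, 1971).

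**Densities from scores.** The forward-path density estimate in (5) is due to Sohl-Dickstein et al. (2015). Chewi et al. (2025) study reductions from density estimation to score estimation. Our one-step ODE bound follows the density-ratio method of Li et al. (2024). Our DDPM bound is that of Benton et al. (2024), with an information-theoretic proof in the manner of Reeves and Pfister (2025).

### 1.4 Notation and organization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_1$ for the $L^1$ norm. The density of $\mathcal N(0,tI_d)$ is $\varphi_t$, and $W$ is a standard Gaussian vector. We set $\Delta_vf(x)=f(x+v)-f(x)$. The image of a measure $\nu$ under a kernel $M$ is $\nu M$. Constants $c,C$ may change between lines, and $\widetilde O$ hides constants and powers of $\log n$. In statements with fixed $d$, the sample size $n$ is large enough in terms of the fixed parameters.

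Section 2 sets up the problem, Section 3 states the results, and Section 4 gives the analysis. Section 5 discusses limitations. The remaining proofs are in the appendices.

## 2 Problem formulation

### 2.1 Preliminaries

**Forward process.** Let $X\sim p^\star$, and let $Z_t$ be a Brownian motion started at $X$. Write $p_t=p^\star*\varphi_t$ for its density, $s_t=\nabla\log p_t$ for the score, and $J_t=\nabla s_t$.

An estimate $\widehat s_t(x)$, jointly measurable in $(t,x)$, is built from $n$ independent samples of $p^\star$. Its normalized errors are
$$\varepsilon_{\rm sc}(t)^2=t\int|\widehat s_t-s_t|^2p_t,\qquad \varepsilon_{\rm jcb}(t)=t\int\|\nabla\widehat s_t-J_t\|\,p_t .$$
Both are functions of the training data, as is the law $p_Y$ of a generated sample $Y$.

**Base samplers.** Fix a grid $\tau_0>\dots>\tau_K>0$ with relative steps $\kappa_k=1-\tau_{k+1}/\tau_k\le\kappa\le1/2$. Put $\Lambda=\log(\tau_0/\tau_K)$, so that $\sum_k\kappa_k\le\Lambda$. Both samplers start from $x_0\sim\mathcal N(0,\tau_0I_d)$:
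$$\text{ODE:}\qquad x_{k+1}=x_k+\tfrac12\kappa_k\tau_k\,\widehat s_{\tau_k}(x_k),\tag{1}$$
$$\text{DDPM:}\qquad x_{k+1}\sim\mathcal N\big(x_k+\kappa_k\tau_k\,\widehat s_{\tau_k}(x_k),\ \kappa_k\tau_{k+1}I_d\big).\tag{2}$$
Let $Q_k(x_k,x_{k+1})$ be the transition density in (2).

### 2.2 Assumptions

The target class is that of Cai and Li (2025), with no upper limit on $\beta$.

**Assumption 1 (subgaussian target).** $\mathbb E\exp(\langle X,\theta\rangle^2/\sigma^2)\le2$ for every unit vector $\theta$.

**Assumption 2 (Hölder target).** With $\ell=\lceil\beta\rceil-1$, all partial derivatives of $p^\star$ of order at most $\ell$ are $(\beta-\ell)$-Hölder with constant $L$.

Let $\mathcal H$ be the class of densities satisfying both assumptions. The next two conditions concern the estimator at a noise floor $h\in[(4/n)^{1/d},1]$. They involve a constant $c_0\ge1$ and a largest noise level $T\in[nh^d,n^{c_0}]$.

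**Condition 1 (score accuracy).**
$$\mathbb E\int_{h^2}^T\varepsilon_{\rm sc}(t)^2\,\frac{dt}t\le\frac{(\log n)^{c_0}}{nh^d}.$$

**Condition 2 (Jacobian accuracy, for the ODE only).** Each map $x\mapsto x+t\widehat s_t(x)$ is $C^1$ and monotone, and
$$\mathbb E\int_{h^2}^T\varepsilon_{\rm jcb}(t)\,\frac{dt}t\le\frac{(\log n)^{c_0}}{\sqrt{nh^d}}.$$

These conditions can be met under Assumption 1 alone. Put $y_t=(1+t^{-d/2})/n$. Cai and Li (2025, Propositions 1 and 2 and the proof of Theorem 3) show that their smooth kernel estimator satisfies, for all $t>0$,
$$\nabla\widehat s_t\succeq-I_d/t,\qquad \mathbb E\varepsilon_{\rm sc}(t)^2=\widetilde O(y_t),\qquad \mathbb E\varepsilon_{\rm jcb}(t)=\widetilde O(\sqrt{y_t}+y_t).$$
It therefore meets both conditions at every $h$. Bounds of the form in Condition 1 are also known for ReLU networks trained by denoising score matching; see Fu and Lee (2025, Theorem 2, for fixed $d\ge3$) and Gao and Jiao (2026).

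## 3 Results

### 3.1 Algorithm

**Levels and weights.** Fix $h>0$ and an order $r\ge1$. For $1\le j\le r$, define
$$t_j=(jh)^2,\qquad \gamma_j=2\binom{2r}{r+j}\Big/\binom{2r}{r},\qquad g_h=\sum_{j=1}^r(-1)^{j+1}\gamma_j\,p_{t_j},\tag{3}$$
and set $\gamma_{r+1}=0$. The sampler aims at the signed density $g_h$. The grid must contain every $t_j$ and end at $\tau_K=t_1$.

**Density ratios.** At a point $x$ the sampler needs numbers $f_1(x),\dots,f_r(x)$ that are approximately proportional to $p_{t_1}(x),\dots,p_{t_r}(x)$.

In the ODE version they are deterministic. Let $\widehat G_t=\frac12(d+t\operatorname{div}\widehat s_t+t|\widehat s_t|^2)$, and let $[\cdot]_0^1$ denote clipping to $[0,1]$. Set
$$f_j(x)=(r/j)^d\prod_{k:\ t_j<\tau_k\le t_r}\big[1-\kappa_k\widehat G_{\tau_k}(x)\big]_0^1 .\tag{4}$$

In the DDPM version no derivatives are used. If $t_j=\tau_m$, put $z_m=x$ and draw $z_k\sim\mathcal N(z_{k+1},\kappa_k\tau_kI_d)$ for $k=m-1,\dots,0$. Set
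$$f_j(x)=\varphi_{\tau_0}(z_0)\prod_{k<m}\frac{Q_k(z_k,z_{k+1})}{\varphi_{\kappa_k\tau_k}(z_k-z_{k+1})}.\tag{5}$$
One fresh path is used for each evaluation.

**Algorithm 1 (re-denoising).** The inputs are $\widehat s$, $h$, $r$, the grid, and a cap $N$.

1. Choose an odd $j\le r$ with probability $\gamma_j-\gamma_{j+1}$. Run the base sampler down to level $t_j$, and call the result $x$.
2. Perform the following round at most $N$ times.
   - Compute $f_1(x),\dots,f_r(x)$ and $D=\max\{\sum_{j\text{ odd}}\gamma_jf_j(x),\ \sum_{j\text{ even}}\gamma_jf_j(x)\}$.
   - Select the even index $i\le r$ with probability $\gamma_if_i(x)/D$. With the remaining probability, go to step 3.
   - Start the base sampler at $x$ and level $t_i$, run it to level $t_{i-1}$, and replace $x$ by the result.
3. Output $Y=x$.

For $r=1$ this is ordinary early stopping. In the ODE version no noise is ever added to $x$. The random choices only decide which stretches of the flow are repeated.

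**Parameters.** Given $h$, put $\epsilon_h=(nh^d)^{-1/2}$, $r=\lceil\log n\rceil$ and $N=\lceil1/\epsilon_h\rceil$. Take $\kappa=\epsilon_h$ for the ODE and $\kappa=\epsilon_h^2$ for DDPM. Use a geometric grid from $T/e$ to $h^2$ with the levels $t_j$ inserted, so that $K\le r+1+\Lambda/\kappa$.

Finally, multiply all levels by $e^U$, where $U$ is uniform on $[0,1]$. This replaces $h$ in (3) by a number in $[h,2h]$. Its only purpose is to turn sums of score errors into the integrals in Conditions 1 and 2.

### 3.2 Theoretical guarantees

Define the averaged moduli of smoothness
$$\omega_m(h)=2^{-m}\,\mathbb E\|\Delta_{hW}^mp^\star\|_1,\qquad \omega(h)=\sup_{u\le2h}\omega_{2r}(u).$$

**Theorem 1.** *Let $p^\star$ be a density satisfying Assumption 1. Suppose that Condition 1 holds at $h$, and for the ODE version that Condition 2 holds too. Then Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{TV}(p_Y,p^\star)\le C(\log n)^C\Big(\omega(h)+\frac1{\sqrt{nh^d}}\Big),\tag{6}$$
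*where $C=C(d,\sigma,c_0)$. In expectation, the ODE version evaluates the score and its divergence $\widetilde O(\epsilon_h^{-1})$ times, and the DDPM version evaluates the score $\widetilde O(\epsilon_h^{-2})$ times. In particular:*

*(i) If Assumption 2 holds for some $\beta>0$ and $h=n^{-1/(2\beta+d)}$, then*
$$\mathbb E\,\mathrm{TV}(p_Y,p^\star)=\widetilde O\big(n^{-\beta/(2\beta+d)}\big).$$

*(ii) If $p^\star=\nu*\varphi_{\varsigma^2}$ for a probability measure $\nu$ and a fixed $\varsigma>0$, and $h=\varsigma/(2d+4r)$, then $\mathbb E\,\mathrm{TV}(p_Y,p^\star)=\widetilde O(n^{-1/2})$.*

The noise floor can be chosen from the trained model alone.

**Corollary 1 (adaptation).** *Suppose the hypotheses of Theorem 1 hold at every $h$ in $\mathcal D=\{2^{-i}:i\ge0\}\cap[(4/n)^{1/d},1]$. The estimator may depend on $h$. There is a rule for choosing $\widehat h\in\mathcal D$ that uses only $n,d,c_0$, the levels $T$, and evaluations of the estimated scores, such that*
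$$\mathrm{TV}(p_Y,p^\star)\le C(\log n)^C\min_{h\in\mathcal D}\Big(\omega(h)+\frac1{\sqrt{nh^d}}\Big)$$
*with probability at least $1-1/\log n$ over the data and the tuning randomness.*

We note some consequences.

- *The ODE at every smoothness.* The estimator of Cai and Li (2025), unchanged, becomes near-minimax for all $\beta>0$. The number of evaluations is $\widetilde O(n^{\beta/(2\beta+d)})$, the same expression as in their theorem.
- *Neural scores.* The DDPM version needs only the $L^2$ error that training targets. Every result that verifies Condition 1, including the neural ones cited above, therefore extends from $\beta\le2$ to all $\beta$.
- *Near-parametric rates.* Part (ii) covers every subgaussian mixture of Gaussians with covariances at least $\varsigma^2I_d$. The estimator need not know about this structure, and it is queried only at noise variances of order $(\log n)^{-2}$ or larger.

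We next show that the conventional pipeline admits no such theorem. Define the minimax score risk
$$R_n(\tau)=\inf_{\widehat s}\ \sup_{p^\star\in\mathcal H}\ \mathbb E\int_\tau^1\varepsilon_{\rm sc}(t)^2\,\frac{dt}t .$$
A *final step of size $B\ge1$* at level $\tau$ is a map $\Psi(x)=y_m$ of the form
$$y_0=x,\qquad y_k=x+\tau\sum_{l<k}c_{kl}\,\widehat s_{u_l}(y_l),\qquad u_l\ge\tau/B,\qquad \sum_l\max_k|c_{kl}|\le B.\tag{7}$$
The number of stages $m$ is arbitrary. This class includes Tweedie denoising, explicit Runge–Kutta steps with stages at positive noise levels, and linear extrapolation of the score across levels.

**Theorem 2.** *Fix $d,\beta,B$, and let $L,\sigma$ be large enough in terms of $d,\beta$.*

*(a) For $0<\tau\le(\log n)^{-2}$,*
$$R_n(\tau)\ge c\min\big\{1/(n\tau^{d/2}),\ n^{-\beta/(\beta+d)}\big\}.$$

*(b) Fix any stopping level $\tau\in[0,1]$ and any coefficients and levels in (7), all possibly depending on $n$. There are a target $p^\star\in\mathcal H$ and a density $p'$ with the following properties. The score $\widehat s_t=\nabla\log p'_t$ satisfies Conditions 1 and 2 at every $h$, and*
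$$\int_{u}^\infty\varepsilon_{\rm sc}(t)^2\,\frac{dt}t\le R_n(u)\qquad\text{for all }0<u\le(\log n)^{-2}.$$
*Yet if $Z\sim p'_\tau$ is the exact output of its reverse ODE or SDE at level $\tau$, then*
$$\mathrm{TV}(p_{\Psi(Z)},p^\star)\ge c\min\big\{n^{-3/(6+d)},\ n^{-\beta/(2\beta+2d)}\big\}.$$
*If $\Psi$ is the identity, the exponent $3/(6+d)$ can be replaced by $2/(4+d)$.*

By part (a), Condition 1 cannot be improved beyond logarithms at the noise floor used in Theorem 1(i). The bounds in part (b) exceed the minimax rate by a power of $n$ when $\beta>3$, and already when $\beta>2$ if there is no final step. Algorithm 1 is near-minimax with the very same scores.

In high dimension, sampling from a signed mixture of noise levels can give an exponential gain. Let $\widehat p_t$ be the empirical measure convolved with $\varphi_t$.

**Proposition 1.** *Let Assumption 1 hold with $\sigma^2\ge2$. Suppose the Hermite components $F_k$ of $p^\star/\varphi_1$ satisfy $\sum_kk^\beta\|F_k\|^2_{L^2(\varphi_1)}\le L^2$. Given $\varepsilon\in(0,1)$, let $r=\lceil(L/\varepsilon)^{2/\beta}\rceil$ and $n_0=(120\sigma^2d)^r/\varepsilon^2$.*

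*If $n\ge n_0$, there is a sampler with $\mathbb E\,\mathrm{TV}(p_Y,p^\star)\le C\varepsilon$, for an absolute constant $C$, that makes $\mathrm{poly}(n_0)$ evaluations of $\nabla\log\widehat p_t$ at levels $t\ge\sigma^2d-1$.*

*In contrast, take $p^\star=\mathcal N(e_1,I_d)$ with $d$ large and $n\le e^{cd}$. Stopping the same score at any level $t$ and rescaling by $(1+t)^{-1/2}$ gives expected TV error at least $c$.*

## 4 Analysis

The proof of Theorem 1 has three steps. We analyze the loop abstractly, supply its inputs from the score, and bound the bias of $g_h$.

### 4.1 Preparation

**Weights.** The $\gamma_j$ are decreasing. The binomial theorem and $\binom{2r}r\ge4^r/(2\sqrt r)$ give
$$\sum_j(-1)^{j+1}\gamma_j=1,\qquad \sum_j\gamma_j\le2\sqrt r-1,\qquad \sum_{j\text{ odd}}\gamma_j\le\sqrt r.\tag{8}$$
In particular, step 1 of Algorithm 1 is well defined.

**Posterior identities.** Write $Z_t=X+\sqrt t\,W$, and let $G_t$ be $\widehat G_t$ computed with the true score. Differentiating the Gaussian kernel gives
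$$\sqrt t\,s_t=-\mathbb E[W\mid Z_t],\qquad \Sigma_t:=I_d+tJ_t=\operatorname{Cov}(W\mid Z_t),\qquad G_t=\tfrac12\mathbb E[|W|^2\mid Z_t].\tag{9}$$
By Jensen's inequality, under $p_t$,
$$\mathbb E\,t|s_t|^2\le d,\qquad \mathbb E\operatorname{tr}\Sigma_t\le d,\qquad \mathbb E\|\Sigma_t\|_{\rm F}^2\le\mathbb E|W|^4\le3d^2.\tag{10}$$

### 4.2 Step 1: Sampling from a signed mixture

Let $\mu,u_i,v_i$ be finitely many probability densities, and let $w_i>0$. Put
$$A=1+\sum_iw_i,\qquad a=\mu+\sum_iw_iv_i,\qquad b_i=w_iu_i,\qquad g=a-\sum_ib_i.$$
Suppose we have a starting law $\widehat\mu$, Markov kernels $M_i$, and nonnegative random estimates $\widehat a(x),\widehat b_i(x)$ such that
$$\mathrm{TV}(\widehat\mu,\mu)\le\delta_1,\qquad \mathrm{TV}(u_iM_i,v_i)\le\delta_1,\qquad \int\mathbb E\Big(|\widehat a-a|+\sum_i|\widehat b_i-b_i|\Big)\le\delta_2 .$$

Start from $x\sim\widehat\mu$. In each round, draw fresh estimates at $x$ and apply $M_i$ with probability $\widehat b_i/\max\{\widehat a,\sum_l\widehat b_l\}$, where $0/0=0$. With the remaining probability, stop. Let $Y$ be the state on stopping, or after $N$ rounds.

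**Proposition 2.** *For every probability density $\pi$,*
$$\mathrm{TV}(p_Y,\pi)\le\tfrac12\|g-\pi\|_1+2A\delta_1+6\delta_2+A/N.$$
*The expected number of rounds is at most $A+N(A\delta_1+2\delta_2)$.*

The proof is in Appendix A.1. After the first round, the law of $x$ need not resemble any $u_i$, so errors cannot be tracked round by round. Instead we show that the *sum* of the laws over all rounds is dominated by $a$, apart from the descendants of a small error measure. Each unit of error can exit only once, which is why the TV bound does not grow with $N$.

### 4.3 Step 2: Convergence guarantee

In the next two lemmas, $\widehat s$ is fixed and $p^\star$ is any distribution with $m_2=\mathbb E|X|^2<\infty$. All constants in this subsection are absolute. Define
$$\delta_{\rm ode}=\sqrt{m_2/\tau_0}+d^2\kappa\Lambda+\sum_k\kappa_k\big(\sqrt d\,\varepsilon_{\rm sc}+\varepsilon_{\rm sc}^2+d\,\varepsilon_{\rm jcb}\big)(\tau_k),$$
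$$\delta_{\rm ddpm}^2=m_2/\tau_0+d\kappa(1+\Lambda)+\sum_k\kappa_k\,\varepsilon_{\rm sc}(\tau_k)^2.$$
Call a base sampler *$\delta$-accurate* if the following holds. When it is started from $\varphi_{\tau_0}$, or from $p_{\tau_m}$ at any level $\tau_m$, its law at each level $\tau_k$ from then on is within TV distance $\delta$ of $p_{\tau_k}$.

**Lemma 1.** *If each map $x\mapsto x+\tau_k\widehat s_{\tau_k}(x)$ is $C^1$ and monotone, then (1) is $C\delta_{\rm ode}$-accurate. Moreover, (4) satisfies $\|p_{t_r}f_j-p_{t_j}\|_1\le Cr^d\delta_{\rm ode}$.*

**Lemma 2.** *The sampler (2) is $C\delta_{\rm ddpm}$-accurate. Moreover, (5) satisfies $\int\mathbb E|f_j-p_{t_j}|\le C\delta_{\rm ddpm}$, and this holds with $t_j$ replaced by any grid level.*

Both lemmas are proved in Appendix B.

**Theorem 3.** *Let $p^\star$ be a density with finite second moment. Set $\delta=r^d\delta_{\rm ode}$ for the ODE version, under the hypothesis of Lemma 1, and $\delta=\delta_{\rm ddpm}$ for the DDPM version. Then Algorithm 1 satisfies*
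$$\mathrm{TV}(p_Y,p^\star)\le\tfrac12\|g_h-p^\star\|_1+\sqrt r\,(1/N+C\delta).$$
*Its expected number of rounds is at most $\sqrt r(1+CN\delta)$.*

*Proof.* Apply Proposition 2 with $\mu=\sum_{j\text{ odd}}(\gamma_j-\gamma_{j+1})p_{t_j}$ and, for even $i$,
$$w_i=\gamma_i,\qquad u_i=p_{t_i},\qquad v_i=p_{t_{i-1}}.$$
Then $a=\sum_{j\text{ odd}}\gamma_jp_{t_j}$, $g=g_h$ and $A\le\sqrt r$.

The selection probabilities do not change if all $f_j(x)$ are multiplied by the same positive number. In the ODE version we may therefore use $p_{t_r}f_j$ as the estimate of $p_{t_j}$. Lemmas 1 and 2 and (8) now give $\delta_1\le C\delta$ and $\delta_2\le C\sqrt r\,\delta$. ∎

For DDPM, raising the order from $1$ to $r$ thus multiplies the score error by $O(\sqrt r)$, in every dimension.

### 4.4 Step 3: Bias of the signed mixture

**Lemma 3.** *For every density $p^\star$ and every $1\le m\le2r$,*
$$\|g_h-p^\star\|_1\le2\sqrt r\,\omega_{2r}(h)\le2\sqrt r\,\omega_m(h).$$
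*If $p^\star\in\mathcal H$ and $h\le1/2$, then $\omega_{\lceil\beta\rceil}(h)\le Ch^\beta\log^{d/2}(1/h)$. If $p^\star=\nu*\varphi_{\varsigma^2}$ and $h\le\varsigma/(d+2r)$, then $\omega_{2r}(h)\le4^{-r}$.*

The proof is in Appendix B.3. Since $g_h$ is linear in $p^\star$, zeros of the density play no role here.

### 4.5 Proof of Theorem 1

Consider the grid before it is multiplied by $e^U$. For each $t$, the $\kappa_k$ with $\tau_k\in[t/e,t]$ sum to at most $2$. Hence every function $\phi\ge0$ satisfies
$$\mathbb E_U\sum_k\kappa_k\,\phi(e^U\tau_k)\le2\int_{h^2}^T\phi(t)\,\frac{dt}t .$$
We also have $\Lambda\le C\log n$, $m_2\le d\sigma^2$, and $\sum_k\kappa_k\varepsilon_{\rm sc}\le(\Lambda\sum_k\kappa_k\varepsilon_{\rm sc}^2)^{1/2}$. Conditions 1 and 2 and the choice of $\kappa$ therefore give, in either version,
$$\mathbb E\,\delta\le C(\log n)^{c_1}\epsilon_h,\qquad c_1=c_1(d,c_0).\tag{11}$$

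Apply Theorem 3 and Lemma 3 conditionally on the data and $U$, and then average. This proves (6).

The expected number of rounds is at most $\sqrt r(1+CN\,\mathbb E\delta)=\widetilde O(1)$. Each round uses at most $(r+1)K=\widetilde O(1/\kappa)$ evaluations, which gives the stated cost. Parts (i) and (ii) follow from Lemma 3, since $2r\ge\lceil\beta\rceil$ for large $n$ and $4^{-r}\le1/n$. ∎

## 5 Discussion

A score that is accurate at moderate noise levels already contains what is needed for near-optimal sampling at every smoothness. Conventional samplers can lose this information near the end of the trajectory, and re-denoising recovers it.

The results have several limits. We have not optimized the logarithmic factors. The ODE version still needs Jacobian accuracy, and it uses random choices in addition to the Gaussian seed. Theorem 2(b) is a worst case over accurate scores, so it does not exclude a special estimator whose errors happen to suit a conventional sampler. Finally, our bounds concern TV distance for densities on $\mathbb R^d$. We do not know whether the same loop is also optimal in Wasserstein distance.

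## A Proof of theorems

### A.1 Analysis of the loop (proof of Proposition 2)

**Step 1: the selection probabilities.** Let
$$\rho_i=\frac{b_i}{\max\{a,\sum_lb_l\}},\qquad \widehat\rho_i=\mathbb E\,\frac{\widehat b_i}{\max\{\widehat a,\sum_l\widehat b_l\}}.$$
Then $a\rho_i\le b_i$ and $a(1-\sum_i\rho_i)=g_+$.

Consider the map $H(a,b)=(b_i\min\{1,a/\sum_lb_l\})_i$ on the nonnegative orthant, so that $H_i(a,b)=a\rho_i$. It is continuous and piecewise smooth. Its partial derivative in $a$ has $\ell^1$ norm at most $1$, and its partial derivative in each $b_l$ has $\ell^1$ norm at most $2$. For each realization of the estimates,
$$\sum_i\bigg|\frac{a\,\widehat b_i}{\max\{\widehat a,\sum_l\widehat b_l\}}-a\rho_i\bigg|\le|a-\widehat a|+\|H(\widehat a,\widehat b)-H(a,b)\|_{\ell^1}\le2|a-\widehat a|+2\sum_i|b_i-\widehat b_i| .$$
Taking expectations and integrating gives
$$\int a\sum_i|\widehat\rho_i-\rho_i|\le2\delta_2.\tag{12}$$

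**Step 2: domination.** Let $S(x,\cdot)=\sum_i\widehat\rho_i(x)M_i(x,\cdot)$ be the sub-Markov kernel of one round. We have $a\widehat\rho_i\le w_iu_i+a|\widehat\rho_i-\rho_i|$. Together with the assumptions on $\widehat\mu$ and $M_i$, this gives
$$\widehat\mu+aS\le\mu+\sum_iw_iv_i+e=a+e,$$
where $e$ is a nonnegative measure of mass $\bar e\le A\delta_1+2\delta_2$. Apply $S^k$ and sum over $0\le k<N$. The terms involving $a$ telescope, and we obtain
$$\sum_{k<N}\widehat\mu S^k\le a+\sum_{k<N}eS^k.\tag{13}$$

The mass of the left side is the expected number of rounds, so that number is at most $A+N\bar e$. The mass of $\widehat\mu S^k$ is nonincreasing in $k$. Hence $\widehat\mu S^N$ has mass at most $A/N+\bar e$.

**Step 3: the output law.** Let $\chi=1-\sum_i\widehat\rho_i$ be the stopping probability. By (13),
$$p_Y=\chi\sum_{k<N}\widehat\mu S^k+\widehat\mu S^N\le\chi a+\chi\sum_{k<N}eS^k+\widehat\mu S^N .$$
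By (12), $\chi a$ is at most $g_+$ plus a measure of mass $2\delta_2$. The mass of $\chi\cdot(eS^k)$ is the mass of $eS^k$ minus that of $eS^{k+1}$, so the middle term has mass at most $\bar e$. Therefore
$$\mathrm{TV}(p_Y,\pi)=(p_Y-\pi)_+(\mathbb R^d)\le\int(g_+-\pi)_++2\delta_2+2\bar e+A/N.$$
Finally, $(g_+-\pi)_+=(g-\pi)_+$. Its integral equals $\frac12\|g-\pi\|_1$ because $\int g=1$. ∎

### A.2 Analysis of adaptation (proof of Corollary 1)

We use the method of Lepski (1991). For each $h\in\mathcal D$, draw $U$ once and keep it fixed, and let $g^h$ be the resulting signed density. Let $\delta(h)$ be $\delta_{\rm ddpm}$, plus $r^d\delta_{\rm ode}$ in the ODE version, each computed on its own grid. Put $V(h)=(\log n)^{c_1+4}\epsilon_h$. By (11) and Markov's inequality,
$$\delta(h)\le V(h)/\log n\qquad\text{for all }h\in\mathcal D\tag{14}$$
with probability at least $1-1/(2\log n)$.

**Estimating distances.** For $h>\min\mathcal D$, write $g^h-g^{h/2}=\sum_l\lambda_lp_{(l)}$. Here the $p_{(l)}$ are $2r$ smoothed densities and $\bar\lambda=\sum_l|\lambda_l|\le4\sqrt r$. Choose $l$ with probability $|\lambda_l|/\bar\lambda$, and draw $x$ from DDPM at the corresponding level. Compute all the estimates (5) at $x$, and record
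$$\bar\lambda\,\Big|\sum_l\lambda_lf_{(l)}(x)\Big|\Big/\sum_l|\lambda_l|f_{(l)}(x)\ \in[0,\bar\lambda].$$

With exact inputs, the mean of this quantity is $E(h):=\|g^h-g^{h/2}\|_1$. Replacing $p_{(l)}$ by $f_{(l)}$ in the ratio changes the mean by at most $2\sum_l|\lambda_l|\int\mathbb E|f_{(l)}-p_{(l)}|$. By Lemma 2, the total bias, including the error in the law of $x$, is at most $C\sqrt r(\delta(h)+\delta(h/2))$.

Let $\widehat E(h)$ be the average of $n$ independent repetitions. By Hoeffding's inequality, with probability at least $1-1/\log n$ both (14) holds and $|\widehat E(h)-E(h)|\le V(h)$ for all such $h$. We work on this event.

**The rule.** Let $\widehat h$ be the largest $h\in\mathcal D$ such that $\widehat E(h')\le3V(h')$ for all $h'\in\mathcal D$ with $\min\mathcal D<h'\le h$.

Let $h_*$ be the largest $h\in\mathcal D$ with $2\sqrt r\,\omega(h)\le V(h)$. If there is none, the claimed bound is trivial. Since $\omega$ is nondecreasing and $V$ is decreasing, Lemma 3 gives $E(h')\le2V(h')$ for $h'\le h_*$. Hence $\widehat h\ge h_*$, and
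$$\|g^{\widehat h}-p^\star\|_1\le V(h_*)+4\sum_{h_*<h'\le\widehat h}V(h')\le CV(h_*).$$
Theorem 3 and (14) then give $\mathrm{TV}(p_Y,p^\star)\le CV(h_*)$.

It remains to compare $V(h_*)$ with the minimum. If $h\le h_*$, then $V(h)\ge V(h_*)$. If $h\ge2h_*$, then $2\sqrt r\,\omega(h)>V(2h_*)=2^{-d/2}V(h_*)$. This proves the claim. ∎

### A.3 Analysis of conventional samplers (proof of Theorem 2)

**Part (a).** The construction uses bumps that contain about one observation each, in the spirit of Birgé (1986). Let $b=\max\{\sqrt\tau,n^{-1/(\beta+d)}\}$. Let $\psi$ be a smooth density supported in the unit ball, and put $\psi_b=b^{-d}\psi(\cdot/b)$.

Take lattice points $z_1,\dots,z_m\in[0,1]^d$ with spacing $Mb$, where $M$ is a large constant and $m\asymp(Mb)^{-d}$. Take $z_0$ at distance $4$ from the cube. For $\theta\in\{\pm1\}^m$, define
$$p^\theta=(1-m/n)\,\psi(\cdot-z_0)+\frac1n\sum_{i=1}^m\psi_b(\cdot-z_i-3\theta_ibe_1).$$
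The bumps have disjoint supports, and $1/(nb^d)\le b^\beta$. Hence $p^\theta\in\mathcal H$.

Let $t\in[b^2,2b^2]$ and $|x-z_i|\le b$. Every point $y$ in bump $i$ satisfies $\theta_i(y_1-x_1)\ge b$ and $|y-x|\le5b$. This bump therefore contributes at least $c/(nb^d)$ to $p_t^\theta(x)$ and at least $c/(nb^{d+1})$ to $\theta_i\partial_1p^\theta_t(x)$, with $c$ independent of $M$.

The other components contribute at most $\zeta/(nb^d)$ and $\zeta/(nb^{d+1})$ in absolute value, where
$$\zeta=C\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-(M|k|-5)^2/8}+Cn\,e^{-1/(8b^2)}.$$
Since $b\le1/\log n$, this is small for large $M$ and $n$. Consequently,
$$p_t^\theta(x)\asymp\frac1{nb^d},\qquad \theta_i\,\partial_1\log p_t^\theta(x)\ge\frac cb .$$

Let $\mathcal L_{\theta,i}$ be the integral of $|\widehat s_t-\nabla\log p_t^\theta|^2p_t^\theta$ over these $t$ and $x$. If $\theta$ and $\theta'$ differ only in coordinate $i$, then $\mathcal L_{\theta,i}+\mathcal L_{\theta',i}\ge c/n$ for every $\widehat s$.

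The two laws of the training data share a component of mass $(1-1/n)^n\ge1/4$, namely the event that no observation comes from bump $i$. Thus $\mathbb E_\theta\mathcal L_{\theta,i}+\mathbb E_{\theta'}\mathcal L_{\theta',i}\ge c/(4n)$. Summing over $i$ and averaging over $\theta$ gives $R_n(\tau)\ge cm/n\ge c/(nb^d)$.

**Part (b).** Let $q=2$ if $\Psi$ is the identity, and $q=3$ otherwise. Put
$$b=n^{-1/(2q+d)},\qquad \alpha=c_2\min\{b^q,\ n^{-\beta/(2\beta+2d)}\},$$
with a small constant $c_2$. Note that $b^{2q}=1/(nb^d)$. Fix $\eta\in(0,1)$ with $4Be^B\eta^2\le1/8$. We show that the error is at least $c\alpha$.

*Case 1: $\sqrt\tau\ge\eta b$.* Use the exact score, $p'=p^\star$. If $q=2$, take $p^\star=\varphi_1$. The error is then at least $c\tau\ge c'\alpha$.

If $q=3$, take $p^\star(x)=x_1^2\varphi_1(x)$. Direct integration gives
$$p_t(x)=\varphi_{1+t}(x)\,\frac{x_1^2+t(1+t)}{(1+t)^2}.$$
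The first coordinate of $s_t$ is $-x_1/(1+t)+2x_1/(x_1^2+t(1+t))$. It depends only on $x_1$, vanishes at $0$, and is $(3B/\tau)$-Lipschitz for $t\ge\tau/B$. By the discrete Grönwall inequality applied to (7), $|\Psi(x)_1|\le e^{3B^2}|x_1|$.

The density of $Z_1$ is at least $c\tau$ on $[-1,1]$. So for $0<v\le1$,
$$\mathbb P(|\Psi(Z)_1|\le v)\ge c\tau v,\qquad \mathbb P(|X_1|\le v)\le v^3 .$$
Choosing $v^2=c\tau/2$ shows that the error is at least $c'\tau^{3/2}\ge c''\alpha$.

*Case 2: $\sqrt\tau<\eta b$.* Take $p^\star=\varphi_1$ and $p'(x)=\varphi_1(x)(1+\alpha\sin(x_1/b))$. Then
$$p'_t=\varphi_{1+t}\,\big(1+\alpha_t\sin(x_1/b_t)\big),\qquad b_t=b(1+t),\qquad \alpha_t=\alpha\exp\Big(-\frac{t}{2(1+t)b^2}\Big).$$
It follows that $|\widehat s_t-s_t|\le2\alpha_t/b_t$ and $\|\nabla\widehat s_t-J_t\|\le C\alpha_t/b_t^2$. Substituting $y=t/(1+t)$ gives, for $u\le1$,
$$\int_u^\infty\varepsilon_{\rm sc}^2\,\frac{dt}t\le4\alpha^2e^{-u/(2b^2)},\qquad \int_u^\infty\varepsilon_{\rm jcb}\,\frac{dt}t\le C\alpha\,e^{-u/(4b^2)}.$$

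The first bound is at most $Cc_2^2\min\{1/(nu^{d/2}),n^{-\beta/(\beta+d)}\}$. By part (a), it is at most $R_n(u)$ in the stated range if $c_2$ is small. The two bounds also give Conditions 1 and 2, because an exact score satisfies the monotonicity requirement by (9).

With the true score $-x/(1+t)$, the step (7) is a map $x\mapsto\lambda x$, and $\lambda\in[1/2,2]$ for large $n$. With $\widehat s$, Grönwall's inequality gives $|\Psi(x)-\lambda x|\le2Be^B\tau\alpha/b$.

Now test with $\phi(y)=\sin(y_1/(\lambda b_\tau))$, which has mean zero under $p^\star$. For large $n$,
$$\mathbb E\phi(\lambda Z)=\alpha_\tau\int\sin^2(x_1/b_\tau)\,\varphi_{1+\tau}\ge\frac\alpha4,\qquad |\phi(\Psi(Z))-\phi(\lambda Z)|\le4Be^B\eta^2\alpha\le\frac\alpha8 .$$
The TV distance is therefore at least $\alpha/16$. ∎

### A.4 Analysis in high dimension (proof of Proposition 1)

Let $\pi_\rho$ be the density of $\rho X+\sqrt{1-\rho^2}\,W$, which is the law of $\rho Z_t$ at $t=\rho^{-2}-1$. Let $\widehat\pi_\rho$ be its empirical version. For $0\le j\le r$, put
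$$\rho_j=\frac{j+1}{(r+1)\sigma\sqrt d},\qquad c_j=\prod_{i\ne j}\frac{1-\rho_i}{\rho_j-\rho_i}.$$
Then $\sum_jc_j=1$ and $\bar c:=\sum_j|c_j|\le(2(r+1)\sigma\sqrt d)^r/r!\le(4e\sigma\sqrt d)^r$.

**Bias.** Mehler's formula gives $\pi_\rho=\varphi_1\sum_k\rho^kF_k$. The interpolation error $1-\sum_jc_j\rho_j^k$ is zero for $k\le r$. For $k>r$, it equals $\prod_j(1-\rho_j)$ times the complete homogeneous symmetric polynomial of degree $k-r-1$ in $(1,\rho_0,\dots,\rho_r)$. That polynomial is at most $\prod_j(1-\rho_j)^{-1}$, so the error lies in $[0,1]$. By Cauchy–Schwarz,
$$\Big\|\sum_jc_j\pi_{\rho_j}-p^\star\Big\|_1\le Lr^{-\beta/2}\le\varepsilon.$$

**Variance.** For $\rho^2\le1/(\sigma^2d)$, a Gaussian integral and Assumption 1 give
$$\big(\mathbb E\|\widehat\pi_\rho-\pi_\rho\|_1\big)^2\le\mathbb E\int\frac{(\widehat\pi_\rho-\pi_\rho)^2}{\varphi_1}\le\frac{(1-\rho^4)^{-d/2}}n\,\mathbb Ee^{\rho^2|X|^2}\le\frac4n .$$
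Hence $g=\sum_jc_j\widehat\pi_{\rho_j}$ satisfies $\mathbb E\|g-p^\star\|_1\le\varepsilon+2\bar c/\sqrt n\le3\varepsilon$.

**Sampling.** Apply Proposition 2 with $u_i=\widehat\pi_{\rho_i}$ and $w_i=|c_i|$ for the negative coefficients. Let $\mu=v_i$ be the normalized sum of the positive terms, and let each $M_i$ draw afresh from $\widehat\mu$.

Lemma 2, applied with the empirical measure as the target and followed by rescaling, supplies $\widehat\mu$ and the density estimates. The score error is zero, so a grid of size $\mathrm{poly}(n_0)$ gives $\mathbb E\delta_{\rm ddpm}\le\varepsilon/\bar c$. Taking $N=\lceil\bar c/\varepsilon\rceil$ proves the upper bound.

**Early stopping.** The output has law $\widehat\pi_\rho$ for some $\rho\in[0,1]$. If $\rho\le1/2$, convexity gives $\mathbb E\,\mathrm{TV}(\widehat\pi_\rho,p^\star)\ge\mathrm{TV}(\mathcal N(\rho,1),\mathcal N(1,1))\ge c$.

If $\rho>1/2$, consider the set of $y$ whose inner product with some training point is at least $d/4$. Its expected mass under $\widehat\pi_\rho$ tends to one as $d\to\infty$. Its expected mass under $p^\star$ is at most $ne^{-c'd}$, by Bernstein's inequality and a union bound. This proves the lower bound. ∎

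## B Proof of lemmas

### B.1 Proof of Lemma 1

**One step.** Write $t=\tau_k$ and $t'=\tau_{k+1}$, write $\kappa$ for $\kappa_k$, and drop the time index on $s$, $\widehat s$, $J$ and $\Sigma$. The step is
$$F(x)=(1-\kappa/2)x+(\kappa/2)(x+t\widehat s(x)).$$
It is strongly monotone, so it is injective and $\det\nabla F>0$. A change of variables gives
$$\mathrm{TV}(F_\#p_t,p_{t'})=\mathbb E(1-R(Z_t))_+,\qquad R(x)=\frac{p_{t'}(F(x))\det\nabla F(x)}{p_t(x)}.$$

Let $v=\kappa t\widehat s(x)/2$. Write $p_{t'}(x+v)/p_t(x)$ as an expectation under the law of $X$ given $Z_t=x$. Jensen's inequality and (9) yield
$$\log\frac{p_{t'}(x+v)}{p_t(x)}\ge-\frac d2\log(1-\kappa)+\frac{\langle v,s\rangle-\kappa G_t-|v|^2/(2t)}{1-\kappa}.$$
Using $2G_t=\operatorname{tr}\Sigma+t|s|^2$ and $\kappa\le1/2$, we get
$$\log\frac{p_{t'}(x+v)}{p_t(x)}\ge-\frac{\kappa t}2\operatorname{tr}J-\kappa t\,|\widehat s-s|\,|s|-\kappa^2\big(\operatorname{tr}\Sigma+t|\widehat s|^2\big).$$

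For the determinant, let $\Xi=\nabla\widehat s-J$, and note that $I_d+\kappa tJ/2\succeq\frac34I_d$. If $\kappa t\|\Xi\|\le1/2$, factor this matrix out of $\nabla F$ and use $\log(1+y)\ge y-y^2$ for $y\ge-1/4$. This gives
$$\log\det\nabla F\ge\frac{\kappa t}2\operatorname{tr}J-\kappa^2\|\Sigma-I_d\|_{\rm F}^2-2d\kappa t\|\Xi\|.$$
If instead $\kappa t\|\Xi\|>1/2$, then $(1-R)_+\le1\le2\kappa t\|\Xi\|$. Since $(1-R)_+\le(-\log R)_+$, in both cases
$$(1-R)_+\le2d\kappa t\|\Xi\|+\kappa t|\widehat s-s||s|+\kappa^2\big(\operatorname{tr}\Sigma+t|\widehat s|^2+\|\Sigma-I_d\|_{\rm F}^2\big).$$
By (10), the expectation of the right side is at most
$$e_k:=C\kappa_k\big(\sqrt d\,\varepsilon_{\rm sc}(\tau_k)+\varepsilon_{\rm sc}(\tau_k)^2+d\,\varepsilon_{\rm jcb}(\tau_k)+d^2\kappa_k\big).$$

TV errors add over steps. Convexity also gives $\mathrm{KL}(p_{\tau_0}\|\varphi_{\tau_0})\le m_2/(2\tau_0)$. Pinsker's inequality now proves the first claim.

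**Density ratios.** Put $\bar p_t=t^{d/2}p_t$ and $q_k=\bar p_{\tau_{k+1}}/\bar p_{\tau_k}$. Then
$$q_k(x)=\mathbb E\Big[\exp\Big(-\frac{\kappa_k|W|^2}{2(1-\kappa_k)}\Big)\ \Big|\ Z_{\tau_k}=x\Big]\in[0,1].$$
By (9) and Taylor's theorem, $\int|q_k-1+\kappa_kG_{\tau_k}|\,p_{\tau_k}\le Cd^2\kappa_k^2$. By (10),
$$\int|\widehat G_t-G_t|\,p_t\le\sqrt d\,\varepsilon_{\rm sc}(t)+\varepsilon_{\rm sc}(t)^2+d\,\varepsilon_{\rm jcb}(t).$$
Clipping cannot increase the distance to $q_k$. So the factors $\widehat q_k$ in (4) satisfy $\int|\widehat q_k-q_k|\,p_{\tau_k}\le e_k$.

All factors lie in $[0,1]$. Telescoping over the indices with $t_j<\tau_k\le t_r$ therefore gives
$$\Big|\prod_k\widehat q_k-\prod_kq_k\Big|\le\sum_k|\widehat q_k-q_k|\prod_{l<k}q_l=\sum_k|\widehat q_k-q_k|\,\frac{\bar p_{\tau_k}}{\bar p_{t_r}} .$$
Multiply by $t_j^{-d/2}\bar p_{t_r}$ and integrate. The result is
$$\|p_{t_r}f_j-p_{t_j}\|_1\le\sum_k(\tau_k/t_j)^{d/2}e_k\le Cr^d\delta_{\rm ode}.\qquad∎$$

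### B.2 Proof of Lemma 2

Let $P$ be the law of the Markov chain $(Z_{\tau_0},\dots,Z_{\tau_K})$, and let $Q$ be the law of the path (2). Define $M(t)=\mathbb E|X-\mathbb E[X\mid Z_t]|^2$. This function is nondecreasing and at most $dt$.

Given $X$ and $Z_{\tau_k}$, the variable $Z_{\tau_{k+1}}$ is Gaussian with mean $(1-\kappa_k)Z_{\tau_k}+\kappa_kX$ and covariance $\kappa_k\tau_{k+1}I_d$. The kernel $Q_k$ has the same form, with $X$ replaced by $Z_{\tau_k}+\tau_k\widehat s_{\tau_k}(Z_{\tau_k})$. The $k$th term in the chain rule for $\mathrm{KL}(P\|Q)$ therefore equals
$$\frac{\kappa_k}{2\tau_{k+1}}\big(M(\tau_k)+\tau_k\varepsilon_{\rm sc}(\tau_k)^2\big)-\big(I(X;Z_{\tau_{k+1}})-I(X;Z_{\tau_k})\big).$$

The I-MMSE identity of Guo et al. (2005) states that $\frac{d}{du}I(X;Z_{1/u})=\frac12M(1/u)$. So the difference of mutual informations is at least $\kappa_kM(\tau_{k+1})/(2\tau_{k+1})$.

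Write $\vartheta_k=M(\tau_k)/\tau_k\in[0,d]$. Since $2\tau_{k+1}\ge\tau_k$, the $k$th term is at most
$$\kappa_k\varepsilon_{\rm sc}(\tau_k)^2+\kappa\,\frac{M(\tau_k)-M(\tau_{k+1})}{\tau_k}=\kappa_k\varepsilon_{\rm sc}(\tau_k)^2+\kappa\big(\vartheta_k-\vartheta_{k+1}+\kappa_k\vartheta_{k+1}\big).$$
Summing and adding the initialization term gives $\mathrm{KL}(P\|Q)\le\delta_{\rm ddpm}^2$. A run started from $p_{\tau_m}$ incurs only some of these nonnegative terms. Pinsker's inequality proves accuracy.

For the density estimate, let $\Pi(z_0,\dots,z_{m-1}\mid x)$ be the density of the forward path in (5). Then $f_j\Pi$ is the density of the first $m+1$ states under $Q$, and $p_{\tau_m}(x)\Pi$ is their density under $P$. Consequently,
$$\int\mathbb E|f_j(x)-p_{\tau_m}(x)|\,dx\le2\,\mathrm{TV}(P,Q)\le\sqrt2\,\delta_{\rm ddpm}.\qquad∎$$

### B.3 Proof of Lemma 3

For every integer $j\ne0$, we have $p_{(jh)^2}(x)=\mathbb Ep^\star(x+jhW)$. Hence
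$$p^\star(x)-g_h(x)=\binom{2r}r^{-1}\mathbb E\sum_{j=-r}^r(-1)^j\binom{2r}{r+j}p^\star(x+jhW)=\frac{(-1)^r}{\binom{2r}r}\,\mathbb E\,\Delta_{hW}^{2r}p^\star(x-rhW).$$
Take $L^1$ norms, and use $\binom{2r}r\ge4^r/(2\sqrt r)$ and $\|\Delta_vf\|_1\le2\|f\|_1$. This proves the first claim.

**Hölder densities.** Let $m=\ell+1=\lceil\beta\rceil$. The difference $\Delta_v^\ell p^\star$ is an average of translates of $\partial_v^\ell p^\star$. One more difference and Assumption 2 give $|\Delta_v^mp^\star|\le C|v|^\beta$ everywhere. Splitting the integral at $|x|=R+m|v|$ yields
$$\|\Delta_v^mp^\star\|_1\le C|v|^\beta(R+m|v|)^d+2^m\,\mathbb P(|X|>R).$$
By Assumption 1, the choice $R=C\sqrt{\log(1/h)}$ makes the last probability at most $h^\beta$. Set $v=hW$ and take expectations.

**Gaussian convolutions.** The $m$th Hermite polynomial has $L^2$ norm $\sqrt{m!}$ under the standard Gaussian law. Therefore
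$$\|\Delta_v^{2r}p^\star\|_1\le\|\partial_v^{2r}\varphi_{\varsigma^2}\|_1\le(|v|/\varsigma)^{2r}\sqrt{(2r)!}\,.$$
Since $\mathbb E|W|^{2r}\le(d+2r)^r$ and $\sqrt{(2r)!}\le(2r)^r$, we conclude that
$$\omega_{2r}(h)\le4^{-r}\big(h(d+2r)/\varsigma\big)^{2r}\le4^{-r}.\qquad∎$$
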